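# Sparse Random Sampling Attains the Gaussian Measurement Order for Per-Vector Recovery in Every Data Model

Claude

*Autonomous unpublished manuscript*

We study how many measurements a sink needs under Sparse Random Sampling (SRS), where each of $n$ sensors contributes to each measurement with probability $s$ and a random sign. We show that $O(\omega^2+s^{-1}\log n)$ measurements suffice for every closed data model of local Gaussian width $\omega$. Thus, $O(\log n)$ contributions per sensor attain the measurement order guaranteed for a dense Gaussian matrix, up to an additive $\log n$ and with no incoherence assumption. The guarantee is for each fixed data vector of bounded norm, with high probability. The error is proportional to the model mismatch and the noise, plus a term that halves at each decoding stage. For data that are $k$-sparse in an arbitrary orthonormal basis, decoding takes polynomial time and uses $O(k\log(en/k)+s^{-1}\log n)$ measurements. This order is optimal for the worst basis at failure probability $1/n$. We also show that $\ell_1$ minimization cannot achieve it.

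CCS Concepts: • **Networks → Sensor networks**; • **Theory of computation → Sketching and sampling**

Additional Key Words and Phrases: Data collection, compressive sensing (CS), sparse sensing matrices, Gaussian width

## 1 INTRODUCTION

This article concerns the collection of structured data in Wireless Sensor Networks (WSNs). In Compressive Data Gathering (Luo et al. 2009), the sink receives random linear combinations of the readings. With Gaussian coefficients, the sensors need no knowledge of the structure of the data. Any model can be used at the sink once the number of measurements exceeds a multiple of its squared Gaussian width (Gordon 1988; Chandrasekaran et al. 2012). However, every sensor then takes part in every measurement. Yu and Baek (2017) proposed Sparse Random Sampling (SRS), in which each measurement involves a random subset of the sensors, and designed trees that balance the resulting energy consumption. We ask how small these subsets can be before the generality of the Gaussian matrix is lost.

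One line of work assumes that the readings themselves are sparse. Then $O(\log n)$ nonzero entries per column of the sensing matrix suffice (Charikar et al. 2004; Berinde et al. 2008; Li et al. 2013; Abdalla 2021). Sensor data, however, are typically sparse only after a transform. Wang et al. (2007) allowed an arbitrary basis. Their bound is quadratic in the sparsity $k$, and it deteriorates when a few readings carry much of the signal.

Another line of work asks the matrix to preserve all distances within the model. Bourgain et al. (2015) developed a general theory of such sparse embeddings. It gives polylogarithmically many nonzeros per column for models that are incoherent with the coordinate axes, but about $k$ for general $k$-sparse models. This limitation is inherent. Unless $k$ is close to $n$, a restricted isometry with the optimal number of rows must have columns of constant density (Nelson and Nguyen 2013). Mai et al. (2023) obtained optimal row counts for arbitrary dictionaries using dense matrices.

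A third approach is to estimate the residual repeatedly, using a fresh sparse sketch each time. The number of measurements is then multiplied by the number of bits of precision. Reusing one sketch is problematic, because the residual comes to depend on it, and such dependence can defeat a sketch (Cohen et al. 2022).

**Contributions:** We propose a decoder called DIthered VOTing (DIVOT), which reuses a single SRS matrix at every stage.

- For every closed model of local Gaussian width $\omega$, DIVOT needs $O(\omega^2+s^{-1}\log n)$ measurements, where $s$ is the sampling probability. It stably recovers each fixed vector of norm at most $R$, up to an additive error $2^{-P}R$ after $P$ stages. With $m$ measurements, it fails with probability at most $Pe^{-cms}$.
- It runs in polynomial time for sparsity in any orthonormal basis and for low-rank data. For sparse data, the measurement order is optimal for the worst basis at failure probability $1/n$.
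- Both a different decoder and the per-vector form of the guarantee are needed. For large $k\le n^{1/4}$ and $O(k\log n)$ measurements, $\ell_1$ minimization fails in some basis unless $s=\Omega(k^{-1/2})$. DIVOT works with $s=\Theta(1/k)$.

Several ingredients are known. The median estimate is that of Charikar et al. (2004), and the use of intervals at several scales resembles the method of Lepski (1991). Adding noise to permit the reuse of data, and measuring dependence by mutual information, come from adaptive data analysis (Dwork et al. 2015; Russo and Zou 2016; Asadi et al. 2018). Our main step, Lemma 4.2, charges the dependence at all scales to a single budget. Its telescoping argument is a low signal-to-noise form of the converse for the Gaussian broadcast channel (Bergmans 1974).

**Paper Organization:** Section 2 reviews SRS, and Section 3 states the recovery problem. Section 4 describes DIVOT, and Section 5 gives its guarantees. Section 6 concludes. The longer proofs are in the appendixes.

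## 2 SPARSE RANDOM SAMPLING (SRS)

Let $x\in\mathbb R^n$, $n\ge2$, be the vector of readings. The sink obtains
$$y=Ax+\xi,$$
where $\xi$ is noise and the entries of the $m\times n$ matrix $A$ are independent, with
$$a_{ij}=\begin{cases}+1&\text{with probability }s/2,\\ 0&\text{with probability }1-s,\\ -1&\text{with probability }s/2.\end{cases}$$
Following Yu and Baek (2017), we call $s\in(0,1]$ the *retention probability*. Measurement $y_i$ is aggregated in round $i$ over a tree that connects the *source nodes* $\{j:a_{ij}\ne0\}$ to the sink. On average, a sensor is a source in
$$d:=ms$$
rounds. The choice of trees does not affect $Ax$, so our results apply with any routing algorithm.

Yu and Baek (2017) based SRS on three recovery results:

- With $s\ge1/3$, $m=O(k\log n)$ suffices (Baraniuk et al. 2008).
- In any basis, and for $\|x\|_\infty\le h\|x\|_2$, $m=O((1+h^2/s)k^2\log n)$ suffices at fixed accuracy (Wang et al. 2007).
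- With $s=\Theta(1/k)$, $m=O(k\log n)$ suffices if the readings themselves are sparse and nonnegative and the signs are replaced by stable random variables (Li et al. 2013).

We will obtain the parameters of the third result for signed data in any basis.

## 3 PROBLEM FORMULATION

Write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $g$ for a standard Gaussian vector in $\mathbb R^n$. The Gaussian width of a bounded set $K$ is $w(K)=\mathbb E\sup_{h\in K}|\langle g,h\rangle|$. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive absolute constants.

*Definition 3.1.* A *model* is a nonempty closed set $\mathcal M\subseteq\mathbb R^n$. It has *width $\omega$ above scale $\eta\ge0$* if
$$w\big((\mathcal M-\mathcal M)\cap rB\big)\le\omega r\qquad\text{for all }r>\eta .$$

For each $r>0$, fix a symmetric compact convex set $D_r$ such that
$$(\mathcal M-\mathcal M)\cap rB\subseteq D_r\subseteq rB,\qquad w(D_r)\le\omega r\ \text{ if }r>\eta. \tag{1}$$
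The closed convex hull of $(\mathcal M-\mathcal M)\cap rB$ always qualifies, but a larger set may be easier to compute with. Also fix a Borel map $\Pi$ that sends each point to a nearest point of $\mathcal M$. The vector $x$ and the objects $\mathcal M$, $D_r$, and $\Pi$ do not depend on $A$.

We assume that $\|x\|\le R$ for a known $R>0$ and that $\|\xi\|_\infty\le\zeta\sqrt s$. The factor $\sqrt s$ is the standard deviation of a measurement of a unit vector. The noise may depend on $A$ and $x$, as quantization noise does, but not on the decoder's random choices.

**Table 1. Notations**

| Symbol | Meaning |
|---|---|
| $a_i$ | Row $i$ of $A$ |
| $N(j)$ | Rounds in which sensor $j$ is a source |
| $x^*$ | Nearest model point, $\Pi(x)$ |
| $\sigma$ | Model mismatch, $\lVert x-x^*\rVert$ |
| $\zeta$ | Noise level |
| $e_1$ | First coordinate vector |

The goal is to estimate $x$ with error $O(\sigma+\eta+\zeta)$, using as few rounds and as few sources as possible. We first show why the usual approach does not suffice.

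**THEOREM 3.2.** *For every $\Lambda\ge1$ and $\theta\in(0,1)$, there exist $\kappa>0$ and $n_0$ with the following property. Suppose*
$$n\ge n_0,\qquad \theta^{-2}\le k\le n^{1/4},\qquad m\le\Lambda k\log n,\qquad s\le\kappa/\sqrt k .$$
*Then, with probability at least $0.9$, some vector $h$ that vanishes on the first $k$ coordinates satisfies $Ah=Ae_1$ and $\|h\|_1\le\theta\sqrt k$.*

PROOF. See Appendix A. □

Let $\Psi=\operatorname{diag}(H,I_{n-k})$, where $H$ is an orthogonal matrix whose first row has all entries equal to $1/\sqrt k$. Then $e_1$ is $k$-sparse in $\Psi$, and $\|\Psi^{\mathsf T}e_1\|_1=\sqrt k>\|\Psi^{\mathsf T}h\|_1$. Hence, $\ell_1$ minimization in this basis fails on the fixed vector $e_1$.

Moreover, no decoder can meet our goal for all vectors of every model simultaneously. Let $\mathcal M$ be the $\ell_1$ ball of radius $\theta\sqrt k$. For $m\approx k\log n$, it has width $c\sqrt m$ above a scale $\eta=O(\theta)$. Yet it contains $e_1$ and $h$, which have equal measurements and are at distance at least $1$. We therefore seek a guarantee for each fixed $x$.

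## 4 PROPOSED ALGORITHM

DIVOT maintains an estimate $v$ and an error bound $\rho$, which is halved at each stage. A convex fit first removes the part of the error that is spread over many sensors. The part that is concentrated on a few sensors is then removed by letting the rounds vote on individual readings. All computation takes place at the sink.

### 4.1 Basic Notions

Put $\varepsilon=2^{-20}$ and $L=\lfloor\log_2(2^{-24}/s)\rfloor$. We have not tried to optimize constants.

- *Level*: The levels are $\ell=0,\dots,L$, and there are none if $L<0$. At scale $\rho$, level $\ell$ has tolerance $\delta_\ell$ and dither size $\tau_\ell$, where
$$\delta_\ell=2^{-\ell/2}\frac{\rho}{16},\qquad \tau_\ell=2^{-\ell/2}\frac{16\rho}{\sqrt d}.$$
If $L\ge0$, then
$$2^8\sqrt s\,\rho\le\delta_L\le2^9\sqrt s\,\rho. \tag{2}$$

- *Vote*: Given $u\in\mathbb R^n$, the vote of round $i\in N(j)$ on sensor $j$ is
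$$\Pi(u)_j+a_{ij}\big(y_i-\langle a_i,\Pi(u)\rangle\big).$$
With $r(u)=x-\Pi(u)$, this equals
$$x_j+a_{ij}\sum_{j'\ne j}a_{ij'}r_{j'}(u)+a_{ij}\xi_i. \tag{3}$$

- *Poll*: The poll $\mu_j(u)$ is the median of the votes on $j$, or $0$ if there are none. We use lower medians throughout. For the analysis, $\mu_j^0(u)$ denotes the poll with $\xi=0$.

- *Unreliable sensor*: Given $A$, $v$, and $\rho$, sensor $j$ is unreliable at level $\ell$ if
$$\mathbb P_g\big(|\mu_j^0(v+\tau_\ell g)-x_j|>\delta_\ell\big)>\tfrac14 .$$
Let $\ell(j)$ be the smallest such level, with $\ell(j)=\infty$ if there is none.

- *Active scale*: The scale $\rho$ is active if $\sigma+\eta+\zeta<\varepsilon\rho$.

The decoder need not know which sensors are unreliable or which scales are active.

### 4.2 Outline

Start with $v=0$ and $\rho=R$. Perform the following stage $P$ times, and output $\hat x=v$.

**Step 1 (Fit).** Find $z\in\Pi(v)+D_{4\rho}$ that minimizes $\|y-Az\|_1/(m\sqrt s)$ to within an additive $\varepsilon\rho$.

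**Step 2 (Vote).** For each level $\ell$, draw fresh independent standard Gaussian vectors $g_1,\dots,g_m$. For each sensor $j$, compute the median of
$$\mu_j(v+\tau_\ell g_1),\ \dots,\ \mu_j(v+\tau_\ell g_m).$$
Let $I_{j\ell}$ be the closed interval of half-width $2\delta_\ell$ centered at this median.

**Step 3 (Correct).** For each $j$, project $z_j$ successively onto $I_{jL},I_{j,L-1},\dots,I_{j0}$. Call the resulting vector $z'$. If there are no levels, then $z'=z$.

**Step 4 (Update).** Replace $v$ by the projection of $z'$ onto the ball $v+\rho B$, and replace $\rho$ by $\rho/2$.

### 4.3 Example

Suppose $x=0$ and $\xi=0$, and let $v=e_1-h$ with $h$ as in Theorem 3.2. This estimate is wrong at sensor 1, but it fits every measurement exactly. Votes computed against $v$ itself would all confirm the wrong value, because $h$ was tailored to $A$.

Dithering weakens such tailoring, while $\Pi$ removes most of the dither. A large dither leaves little dependence on $A$ and gives coarse intervals. A small dither gives fine intervals, some of which may be wrong. Step 3 lets the coarse intervals overrule the fine ones.

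### 4.4 Correction Procedure

In the next two lemmas, we assume that
$$m\ge C\Big(\omega^2+\frac{\log n}{s}\Big) \tag{4}$$
with $C$ sufficiently large, and we fix $x$ and an active scale $\rho$. Both lemmas hold for all nearby $v$ at once, so $v$ may depend on $A$.

**LEMMA 4.1.** *With probability at least $1-e^{-cd}$ over $A$, the following holds for every $v\in x+\rho B$ and every $\xi$ with $\|\xi\|_\infty\le\zeta\sqrt s$. The output of Step 1 satisfies $z-x=h^\sharp+h^\flat$, where the two parts have disjoint supports and*
$$\|h^\sharp\|_1\le21\varepsilon\rho/\sqrt s,\qquad \|h^\flat\|\le42\varepsilon\rho .$$

PROOF. See Appendix B. □

**LEMMA 4.2.** *With probability at least $1-e^{-cd}$ over $A$, every $v\in x+\rho B$ satisfies*
$$\sum_{j=1}^n2^{-\ell(j)}<1. \tag{5}$$

PROOF. See Appendix C. □

A sensor that first becomes unreliable at level $\ell$ will contribute $O(2^{-\ell}\rho^2)$ to the squared error. Bounding each level separately would lose a factor of $L+1$. Inequality (5) avoids this loss.

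## 5 ALGORITHM ANALYSIS

We now state the main result.

**THEOREM 5.1.** *There are absolute constants $C,c>0$ for which the following holds. Let $\mathcal M$ be a model of width $\omega$ above scale $\eta$, let $s\in(0,1]$, and suppose*
$$m\ge C\Big(\omega^2+\frac{\log n}{s}\Big).$$
*Fix any $x\in\mathbb R^n$ with $\|x\|\le R$, and suppose $\|\xi\|_\infty\le\zeta\sqrt s$. Then the output of DIVOT after $P\ge1$ stages satisfies*
$$\|\hat x-x\|\le C\big(\operatorname{dist}(x,\mathcal M)+\eta+\zeta\big)+2^{-P}R \tag{6}$$
*with probability at least $1-Pe^{-cms}$ over $A$ and the dithers.*

PROOF. See Appendix D. □

We may take $C\ge2/c$, so that the failure probability is at most $1/n$ whenever $P\le n$. Its exponent has the best possible order.

**THEOREM 5.2.** *Let $s\le1/2$ and $\xi=0$. For every decoder, there is $x\in\{e_1,-e_1\}$ on which the error is at least $1$ with probability at least $\frac12e^{-2ms}$.*

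PROOF. The first column of $A$ is zero with probability $(1-s)^m\ge e^{-2ms}$. In that case, both vectors give $y=0$. Any output is at distance at least $1$ from one of them. □

**COROLLARY 1.** *For each model below, (6) holds with the probability stated in Theorem 5.1 once $m\ge C(m_0+s^{-1}\log n)$.*

| Model | $m_0$ | Scale $\eta$ |
|---|---|---|
| (a) $k$-sparse in any orthonormal basis | $k\log(en/k)$ | $0$ |
| (b) $n_1\times n_2$ matrices of rank at most $k$, with $n=n_1n_2$ | $k(n_1+n_2)$ | $0$ |
| (c) $k$-sparse in any dictionary of $N\ge k$ vectors | $k\log(eN/k)$ | $0$ |
| (d) Image of the unit ball of $\mathbb R^k$ under a $\Lambda$-Lipschitz map | $k\log(2+\Lambda/\eta)$ | any $\eta>0$ |

PROOF. We use standard width estimates (Vershynin 2018). For (a), with basis $\Psi$, take
$$D_r=\{h\in rB:\|\Psi^{\mathsf T}h\|_1\le\sqrt{2k}\,r\},$$
which has width $O(r\sqrt{k\log(en/k)})$. For (b), replace the $\ell_1$ norm by the nuclear norm. The width is then at most $r\sqrt{2k}(\sqrt{n_1}+\sqrt{n_2})$.

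In (c), $\mathcal M-\mathcal M$ is a union of at most $\binom Nk^2$ subspaces of dimension at most $2k$, so $\omega^2=O(k+\log\binom Nk)$. In (d), $\mathcal M-\mathcal M$ is covered by $(1+4\Lambda/t)^{2k}$ balls of radius $t$, and Dudley's inequality gives the claim. □

Case (d) matches the measurement order that Bora et al. (2017) obtained with Gaussian matrices. In case (a), neither term can be improved for the coordinate basis. Stable recovery with a constant approximation factor needs $\Omega(k\log(n/k))$ linear measurements of any kind (Do Ba et al. 2010; Price and Woodruff 2011). For $s\le1/2$, Theorem 5.2 shows that failure probability $1/n$ needs $m=\Omega(s^{-1}\log n)$. For $s>1/2$, the first term dominates.

Next, we consider the load on the sensors. Condition (4) allows $m=\Theta(\omega^2+\log n)$ and $s=\Theta(m^{-1}\log n)$. By the Chernoff bound, with high probability every sensor is then a source in $O(\log n)$ rounds, whatever the model. If each round uses a fixed spanning tree pruned to its sources, a link with $n'$ sensors behind it carries at most $\min\{m,O(n'\log n)\}$ packets. We do not claim that this is optimal among all protocols. For example, forwarding raw readings also relieves the links near the leaves (Xiang et al. 2013).

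Finally, we consider the computational complexity. A stage solves one convex program approximately and evaluates $\Pi$ at $O(m\log m)$ points, with $O(mn)$ further operations per point. In cases (a) and (b), the convex programs are second-order cone and semidefinite programs, respectively. The map $\Pi$ keeps the $k$ largest coefficients or singular values. The running time is therefore polynomial in $n$, $m$, and $P$, counting real arithmetic, Gaussian sampling, and singular value decomposition as available operations. We make no efficiency claim for (c) and (d).

## 6 CONCLUSION

We showed that, for the recovery of a fixed data vector, SRS with $O(\log n)$ contributions per sensor needs only $O(\omega^2+\log n)$ measurements in every model of width $\omega$. The decoder is efficient for sparsity in any orthonormal basis and for low rank. Our constants are large and we have run no experiments, so the performance at practical network sizes remains to be determined.

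## APPENDIXES

## A PROOF OF THEOREM 3.2

Let $d_1$ be the number of nonzeros in the first column. If $d_1=0$, take $h=0$. When $s<n^{-1/3}$, we have $ms\le\Lambda n^{-1/12}\log n$, so this case has probability at least $0.9$ for large $n$.

Assume $s\ge n^{-1/3}$. By Markov's inequality, $d_1\le20ms$ with probability at least $0.95$. Condition on a first column with $1\le d_1\le20ms$. After changing the signs of some rows, we may assume that it is the indicator $\mathbf 1_S$ of a set $S$. Put
$$t=\lceil d_1/(\theta\sqrt k)\rceil\le d_1,\qquad b=s\sqrt k\le\kappa\le\tfrac12 .$$

Let $E$ be the event that a fresh random column, restricted to $S$, is the indicator of a subset of size $t$. Then
$$\mathbb P(E)=\binom{d_1}{t}\Big(\frac s2\Big)^t(1-s)^{d_1-t}\ge\Big(\frac{d_1s}{2t}\Big)^t n^{-40\Lambda b^2}.$$
If $t=1$, the first factor on the right is at least $n^{-1/3}/2$. If $t\ge2$, then $t\le2d_1/(\theta\sqrt k)\le40\Lambda(b/\theta)\log n$, and that factor is at least $(\theta b/4)^t$. Since $b\log(1/b)\to0$ as $b\to0$, a small $\kappa$ and a large $n_0$ give $\mathbb P(E)\ge n^{-0.4}$ in both cases.

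Consider a closed half-space containing the point $p=(t/d_1)\mathbf 1_S$, with inner normal $\phi$. The $d_1$ cyclic shifts of any $t$-subset of $S$ have indicators that average to $p$. Hence, given $E$, the part of the column on $S$ has inner product at least $\langle\phi,p\rangle$ with $\phi$ with probability at least $1/d_1$. The rest of the column is independent and symmetric. The half-space therefore has probability at least $p_0=n^{-0.4}/(2m)$.

We use the $\epsilon$-net theorem (Blumer et al. 1989). For a class of VC dimension $V$, a sample of size $Cp_0^{-1}V\log(2/p_0)$ meets every member of probability at least $p_0$, with probability at least $0.95$. Half-spaces in $\mathbb R^m$ have $V=m+1$, so the required size is $O_\Lambda(n^{0.9}\log^3n)\le n-k$.

On this event, every closed half-space containing $p$ contains one of the last $n-k$ columns. By separation, $p$ is a convex combination of these columns. Multiplying its coefficients by $d_1/t\le\theta\sqrt k$ gives $h$. The overall probability is at least $0.95^2>0.9$.

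## B PROOF OF LEMMA 4.1

Let $a$ be a random row, and define
$$\varphi(h)=\frac{\|Ah\|_1}{m\sqrt s},\qquad \nu(h)=\mathbb E\,\varphi(h)=\frac{\mathbb E|\langle a,h\rangle|}{\sqrt s}.$$
Then $\nu$ is a norm, and $\nu(h)\le\|h\|$. We need two estimates. The first is a special case of known moment inequalities (Johnson and Schechtman 1989). The second follows the Gaussian argument of Plan and Vershynin (2014).

**LEMMA B.1.** *Let $h^\sharp$ keep the $q=\lfloor1/s\rfloor$ entries of $h$ of largest magnitude, or all entries if $q>n$. Let $h^\flat=h-h^\sharp$. Then $\sqrt s\,\|h^\sharp\|_1\le3\nu(h)$ and $\|h^\flat\|\le6\nu(h)$.*

PROOF. By Jensen's inequality, $\nu(h^\sharp)$ and $\nu(h^\flat)$ are at most $\nu(h)$. Each kept coordinate is the only kept coordinate selected by $a$ with probability at least $s(1-s)^{q-1}\ge s/e$. Thus, $\sqrt s\,\|h^\sharp\|_1\le e\,\nu(h)$.

Since $q\ge1/(2s)$, it follows that $\|h^\flat\|_\infty\le\|h^\sharp\|_1/q\le2e\sqrt s\,\nu(h)$. If $\|h^\flat\|_\infty\ge\sqrt s\,\|h^\flat\|$, we are done. Otherwise, $Z=\langle a,h^\flat\rangle$ satisfies
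$$\mathbb EZ^2=s\|h^\flat\|^2,\qquad \mathbb EZ^4\le s\|h^\flat\|_\infty^2\|h^\flat\|^2+3s^2\|h^\flat\|^4\le4(\mathbb EZ^2)^2 .$$
Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt s\,\|h^\flat\|/2$. □

**LEMMA B.2.** *Let $K\subseteq rB$, $d\ge\log n$, and $1\le p\le d$. With probability at least $1-e^{-p}$,*
$$\sup_{h\in K}|\varphi(h)-\nu(h)|\le C\,\frac{w(K)+r\sqrt p}{\sqrt m}.$$

PROOF. Symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) bound the $L_p$ norm of the left side by
$$\frac4{m\sqrt s}\Big\|\sup_{h\in K}\Big|\sum_{i,j}a_{ij}h_j\Big|\Big\|_{L_p}.$$
Here the symmetrizing signs have been absorbed into the rows.

Condition on the positions of the nonzeros, and let $d_j=|N(j)|$. By Jensen's inequality, replacing the signs by independent Gaussians costs a factor of at most $\sqrt{\pi/2}$. The sum then has the law of $\sum_j\sqrt{d_j}\,g_jh_j$. By the contraction principle (Ledoux and Talagrand 1991, Theorem 4.4), we may replace every $d_j$ by $d_{\max}=\max_jd_j$.

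Since $\mathbb Ee^{d_j}\le e^{2d}$, we have $\mathbb P(d_{\max}>2d+\log n+t)\le e^{-t}$. Hence, $\|\sqrt{d_{\max}}\|_{L_p}\le2\sqrt d$. Gaussian concentration gives $\|\sup_{h\in K}|\langle g,h\rangle|\|_{L_p}\le w(K)+Cr\sqrt p$. Finally, use $\sqrt d/(m\sqrt s)=1/\sqrt m$ and apply Markov's inequality to the $p$th moment. □

Apply Lemma B.2 to $K=2D_{4\rho}\cup\{x-x^*\}$, with $p$ a sufficiently small constant multiple of $d$. By (1), $K\subseteq8\rho B$ and $w(K)\le(8\omega+1)\rho$. By (4) and $d\le m$, with probability at least $1-e^{-cd}$,
$$|\varphi(h)-\nu(h)|\le\varepsilon\rho\qquad\text{for all }h\in K .$$

Assume this event, and let $\|v-x\|\le\rho$. Then $\|x^*-\Pi(v)\|\le2\|x^*-v\|\le4\rho$. Thus, $x^*$ is feasible in Step 1, and $z-x^*\in2D_{4\rho}$. The choice of $z$ gives
$$\varphi(z-x^*)\le\frac{2\|y-Ax^*\|_1}{m\sqrt s}+\varepsilon\rho\le2(\sigma+\varepsilon\rho+\zeta)+\varepsilon\rho .$$
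Therefore,
$$\nu(z-x)\le\varphi(z-x^*)+\varepsilon\rho+\sigma\le3\sigma+2\zeta+4\varepsilon\rho\le7\varepsilon\rho .$$
Lemma B.1 completes the proof.

## C PROOF OF LEMMA 4.2

There is nothing to prove if $L<0$. Otherwise, put $\lambda_\ell=\delta_\ell/(32\sqrt s)$. By (2), $\lambda_\ell\ge8\rho$ at every level. We begin with two auxiliary lemmas. The first is the usual localization bound for least squares.

**LEMMA C.1.** *For every $v\in x+\rho B$ and every level $\ell$,*
$$\mathbb P_g\big(\|r(v+\tau_\ell g)\|>2\lambda_\ell\big)\le\tfrac18 .$$

PROOF. Let $h=\Pi(v+\tau_\ell g)-x^*\in\mathcal M-\mathcal M$. Since $\sigma\le\lambda_\ell$, it suffices to bound the probability that $\|h\|>\lambda_\ell$. The nearest-point property gives
$$\|h\|^2\le2\langle h,v-x^*\rangle+2\tau_\ell\langle h,g\rangle .$$
We have $\|v-x^*\|\le2\rho\le\lambda_\ell/4$. Thus, $\|h\|>\lambda_\ell$ implies $\langle h,g\rangle\ge\|h\|^2/(4\tau_\ell)$.

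Put $b=\lambda_\ell/(16\tau_\ell)=2^{-17}\sqrt m$. By (4), $b\ge\max\{\omega,3\}$. Choose $i\ge1$ such that $t/2<\|h\|\le t$, where $t=2^i\lambda_\ell>\eta$. Then
$$\sup_{h'\in(\mathcal M-\mathcal M)\cap tB}\langle h',g\rangle>2^ibt\ge\omega t+2^{i-1}bt .$$
By Gaussian concentration, this event has probability at most $\exp(-4^{i-1}b^2/2)$. The sum over $i\ge1$ is less than $1/8$. □

For a set $U$ of sensors, call a nonzero entry $a_{ij}$ with $j\in U$ *shared in $U$* if row $i$ has another nonzero in $U$. Call $A$ *regular* if both of the following hold:

- Every column has at least $d/2$ nonzeros.
- Every set $U$ with $|U|\le2^L$ has at most $d|U|/256$ shared entries.

**LEMMA C.2.** *$A$ is regular with probability at least $1-e^{-cd}$.*

PROOF. The first condition fails with probability at most $ne^{-d/8}$. For the second, let $|U|=f\le2^L$, so that $fs\le2^{-24}$. The number $Y$ of shared entries in one row satisfies
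$$\mathbb Ee^Y\le1+\sum_{t\ge2}\frac{(efs)^t}{t!}\le1+(efs)^2 .$$
Hence, $U$ violates the condition with probability at most $\exp(e^2f^2sd-df/256)\le e^{-df/512}$. Sum over the at most $n^f$ sets of each size $f\ge1$, and use $d\ge C\log n$. □

Let $\mathcal B$ be the set of regular matrices for which some $v\in x+\rho B$ violates (5). It remains to bound $\beta=\mathbb P(A\in\mathcal B)$, and we may assume $\beta>0$.

For each $A\in\mathcal B$, fix a violating vector $v=v(A)$. Take the sensors in increasing order of $\ell(j)$ until their weights $2^{-\ell(j)}$ sum to at least $1$. The sum is then exactly $1$, since each partial sum is a multiple of the next weight. Let $J_\ell$ be the set of chosen sensors with $\ell(j)=\ell$. Put $U_\ell=J_0\cup\dots\cup J_\ell$ and $U_{-1}=\emptyset$. Then
$$\sum_\ell2^{-\ell}|J_\ell|=1,\qquad \sum_\ell2^{-\ell}|U_\ell|\le2,\qquad |U_\ell|\le2^\ell. \tag{7}$$

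Let $\mathbb Q$ be the law under which $A$ is conditioned on $\mathcal B$ and $g$ is an independent Gaussian vector. Write $A[U]$ for the matrix obtained from $A$ by zeroing every row that vanishes on $U$. Define
$$u_\ell=v+\tau_\ell g,\qquad W_\ell=(J_0,\dots,J_\ell,A[U_\ell]),$$
and let $W_{-1}$ be constant. Note that $W_{\ell-1}$ is a function of $W_\ell$. We will bound the conditional mutual informations
$$\mathcal I_\ell=I(W_\ell;u_\ell\mid W_{\ell-1})$$
from both sides. All informations are taken under $\mathbb Q$, and they are finite because $A$ takes finitely many values.

**Upper bound.** Given $v$, the vector $u_\ell$ is independent of $W_\ell$. The chain rule therefore gives
$$\mathcal I_\ell=I(v;u_\ell\mid W_{\ell-1})-I(v;u_\ell\mid W_\ell).$$
Let $u'$ and $u''$ be copies of $u_\ell$ with the same $A$ and independent dithers. Since $\tau_{\ell+1}^2=\tau_\ell^2/2$, their average has the same conditional law given $A$ as $u_{\ell+1}$. By data processing and the conditional independence of $u'$ and $u''$ given $(v,W_\ell)$,
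$$I(v;u_{\ell+1}\mid W_\ell)\le I(v;u',u''\mid W_\ell)\le2I(v;u_\ell\mid W_\ell).$$
The weighted sum of the $\mathcal I_\ell$ thus telescopes:
$$\sum_{\ell=0}^L2^{-\ell}\mathcal I_\ell\le I(v;u_0)\le\frac{\rho^2}{2\tau_0^2}=\frac d{512}. \tag{8}$$
For the second inequality, $I(v;u_0)$ is at most the expected relative entropy of $N(v,\tau_0^2I_n)$ with respect to $N(x,\tau_0^2I_n)$.

**Lower bound.** Fix $\ell$. Define $X_\ell=0$ if $\|r(u_\ell)\|>2\lambda_\ell$. Otherwise, let $X_\ell$ be the number of rows $i$ that vanish on $U_{\ell-1}$, have exactly one nonzero in $J_\ell$, and satisfy
$$\Big|\sum_{j\notin U_\ell}a_{ij}r_j(u_\ell)\Big|>\delta_\ell. \tag{9}$$
Every such row appears in $A[U_\ell]$, so $X_\ell$ is a function of $(W_\ell,u_\ell)$.

We first show that $X_\ell$ is large under $\mathbb Q$. Fix $A\in\mathcal B$ and $j\in J_\ell$. By unreliability and Lemma C.1, with probability at least $1/8$ over $g$, both $\|r(u_\ell)\|\le2\lambda_\ell$ and $|\mu_j^0(u_\ell)-x_j|>\delta_\ell$ hold. In that case, at least $|N(j)|/2\ge d/4$ of the noiseless votes on $j$ are wrong by more than $\delta_\ell$.

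Over all $j\in J_\ell$, at most $d|U_\ell|/256$ votes come from entries shared in $U_\ell$. By (3), when $\|r(u_\ell)\|\le2\lambda_\ell$, the other wrong votes come from distinct rows counted by $X_\ell$. Hence,
$$\mathbb E_gX_\ell\ge\frac{d|J_\ell|}{32}-\frac{d|U_\ell|}{256}. \tag{10}$$

We next show that $X_\ell$ is small under a reference law $\mathbb Q'$ for $(W_\ell,u_\ell)$, generated as follows:

1. Draw $J_0,\dots,J_\ell$ independently, giving each set $J$ of sensors probability $n^{-|J|}(1+1/n)^{-n}\ge n^{-|J|}/e$.
2. Independently draw an unconditioned SRS matrix $A$, and form $W_\ell$ and $W_{\ell-1}$.
3. Draw $u_\ell$ from its $\mathbb Q$-conditional law given the value of $W_{\ell-1}$. Use the standard Gaussian law if that value has $\mathbb Q$-probability zero.

Under $\mathbb Q'$, condition on the sets, on $A[U_{\ell-1}]$, and on $u_\ell$. In the rows that vanish on $U_{\ell-1}$, the entries outside $U_{\ell-1}$ are still independent SRS entries. Such a row has exactly one nonzero in $J_\ell$ with probability at most $s|J_\ell|$. If $\|r(u_\ell)\|\le2\lambda_\ell$, Chebyshev's inequality shows that it independently satisfies (9) with probability at most $4s\lambda_\ell^2/\delta_\ell^2=1/256$. Since $e-1<2$,
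$$\mathbb E_{\mathbb Q'}\exp\big(X_\ell-d|J_\ell|/128\big)\le1. \tag{11}$$

We now compare the two laws. Let $W=(J_0,\dots,J_\ell,M)$ be a value that $W_\ell$ takes under $\mathbb Q$, and let $U$ be the union of its sets, which are disjoint. Then
$$\mathbb Q(W)\le\frac{\mathbb P(A[U]=M)}{\beta},\qquad \mathbb Q'(W)\ge e^{-(\ell+1)}n^{-|U|}\,\mathbb P(A[U]=M).$$
By the chain rule, the relative entropy between the two laws of $(W_\ell,u_\ell)$ satisfies
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')=\mathbb E_{\mathbb Q}\log\frac{\mathbb Q(W_\ell)}{\mathbb Q'(W_\ell)}+\mathcal I_\ell\le\log\frac1\beta+\ell+1+\mathbb E_{\mathbb Q}|U_\ell|\log n+\mathcal I_\ell. \tag{12}$$

The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb Q}F\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')+\log\mathbb E_{\mathbb Q'}e^F$ for bounded $F$. Apply it to $F=X_\ell-d|J_\ell|/128$. By (10)–(12),
$$\mathcal I_\ell\ge\mathbb E_{\mathbb Q}\Big[\frac{3d}{128}|J_\ell|-\Big(\frac d{256}+\log n\Big)|U_\ell|\Big]-(\ell+1)-\log\frac1\beta .$$

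Multiply by $2^{-\ell}$ and sum over the levels. Using (7) and (8), we obtain
$$\frac d{512}\ge\frac d{64}-2\log n-4-2\log\frac1\beta .$$
Thus, $\log(1/\beta)\ge7d/1024-\log n-2\ge d/256$, by (4). Together with Lemma C.2, this proves Lemma 4.2 after adjusting $c$.

## D PROOF OF THEOREM 5.1

Let $v_t$ be the estimate after $t$ stages, and let $\rho_t=2^{-t}R$. These scales are deterministic. Hence, the conclusions of Lemmas 4.1 and 4.2 hold at all active scales $\rho_t$ with $t<P$, except with probability at most $2Pe^{-cd}$.

Next, consider Step 2 of any stage, conditioned on $A$, $\xi$, and the earlier dithers. Suppose sensor $j$ is not unreliable at level $\ell$. By Hoeffding's inequality, the median of its $m$ noiseless polls is within $\delta_\ell$ of $x_j$, except with probability at most $e^{-m/8}$. There are at most $nm$ pairs $(j,\ell)$ per stage, and $m\ge d\ge C\log n$. After adjusting $c$, all the preceding events hold with probability at least $1-Pe^{-cd}$. We assume that they do.

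We claim that, if $\rho=\rho_t$ is active and $\|v_t-x\|\le\rho$, then $\|v_{t+1}-x\|\le\rho/2$. The ball in Step 4 contains $x$, so it suffices to show that $\|z'-x\|\le\rho/2$. Two cases may occur.

*Case 1: $L<0$.* Then $s>2^{-24}$ and $z'=z$. Lemma 4.1 gives
$$\|z'-x\|\le(21\cdot2^{12}+42)\varepsilon\rho\le\rho/2 .$$

*Case 2: $L\ge0$.* The noise moves each vote, and hence each median, by at most $\zeta\sqrt s$. By (2), this is at most $\delta_L$. Therefore, $x_j\in I_{j\ell}$ at every level $\ell<\ell(j)$. Projection onto such an interval never increases the distance to $x_j$, and it leaves a distance of at most $4\delta_\ell$.

If $\ell(j)=\infty$, then $|z_j'-x_j|\le\min\{|z_j-x_j|,4\delta_L\}$. By Lemma 4.1 and (2), these sensors contribute at most
$$\|h^\flat\|^2+4\delta_L\|h^\sharp\|_1\le\big((42\varepsilon)^2+21\cdot2^{11}\varepsilon\big)\rho^2\le\rho^2/8$$
to the squared error.

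If $\ell(j)$ is finite, then $\ell(j)\ge1$ by (5). The last intervals used in Step 3, namely $I_{j,\ell(j)-1},\dots,I_{j0}$, all contain $x_j$. Hence,
$$|z_j'-x_j|^2\le16\,\delta_{\ell(j)-1}^2=2^{-\ell(j)}\rho^2/8 .$$
By (5), these sensors also contribute at most $\rho^2/8$. This proves the claim.

Initially, $\|v_0-x\|\le R=\rho_0$. If $\rho_0,\dots,\rho_{P-1}$ are all active, the claim gives $\|\hat x-x\|\le2^{-P}R$. Otherwise, let $\rho_t$ be the first inactive scale. Then $\|v_t-x\|\le\rho_t$, and Step 4 limits all later movement to $\rho_t+\rho_{t+1}+\dots\le2\rho_t$. Consequently,
$$\|\hat x-x\|\le3\rho_t\le3\varepsilon^{-1}(\sigma+\eta+\zeta).$$
In both cases, (6) holds.
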